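# On the Longest Rise of the Gradient Norm in the Steepest Descent Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient norm can increase during a step of the steepest descent method with exact line searches. We ask for how many consecutive steps it can do so. For strongly convex quadratics with condition number γ and unrestricted dimension, the maximum is $(\ell/\sqrt8+o(1))\sqrt\gamma$ as $\gamma\to\infty$, where $\ell=0.6627\ldots$ is the Laplace limit. In every fixed dimension $n\ge3$ the maximum has order $\gamma^{1/3}$. For all $n\ge 3$ and large γ we determine it up to an arbitrarily small power of $n$. Quadratics are not the worst case: for general smooth strongly convex functions the maximum has order γ, already in six variables.

**Keywords:** unconstrained optimization, steepest descent method, gradient norm, condition number, stopping tests

## 1. Introduction

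A gradient norm that rises once and then falls causes little concern. One that rises at every step for a long time suggests that the iteration has broken down, and may trigger a stagnation test. In this paper we determine how long such a rise can last when nothing has broken down.

We consider the steepest descent method with exact line searches, in exact arithmetic,
$$x^{(k+1)}=x^{(k)}-\theta_kg^{(k)},\qquad g^{(k)}=\nabla f(x^{(k)}).$$
A *run of length $N$* is a sequence of steps for which
$$0<\|g^{(0)}\|\le\|g^{(1)}\|\le\cdots\le\|g^{(N)}\|. \tag{1.1}$$
The method has no memory, so nothing is lost by starting at $k=0$. A run is *strict* if all the inequalities are strict. Let $R(n,\gamma)$ be the greatest length of a run, over all starting points and all strongly convex quadratics with at most $n$ variables and condition number at most γ.

The question is prompted by the work of Nocedal, Sartenaer and Zhu [7]. Their bound $\|g^{(k+1)}\|^2\le(\gamma-1)^2\|g^{(k)}\|^2/(4\gamma)$ is attained in two variables, so for $n\ge2$ we have $R(n,\gamma)\ge1$ exactly when $\gamma\ge3+2\sqrt2$. Building on Akaike [1] and Forsythe [3], they also show that $\|g^{(k+2)}\|<\|g^{(k)}\|$ for all large $k$, and for every $k$ if $n=2$. Hence $R(2,\gamma)\le1$, and longer runs belong to the transient phase of the iteration.

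Later work treats the limiting behavior in Hilbert space [8], the average rate of convergence [9], and the worst-case rate in $f$ for smooth strongly convex functions, which is attained by a quadratic [2]. For conjugate gradients, it is classical that any finite positive sequence of gradient norms can occur [5]. We know of no earlier study of the length of runs for steepest descent. Standard estimates give a bound of order γ (Section 2). Table 1 shows the actual orders.

*Table 1. Greatest length of a run as $\gamma\to\infty$.*

| Objective function | Dimension | Length |
|---|---|---|
| quadratic | $n=2$ (from [7]) | $1$ |
| quadratic | fixed $n\ge3$ | $\Theta(\gamma^{1/3})$ |
| quadratic | $n=\lceil\gamma^\beta\rceil$, $0<\beta\le1/4$ | $\gamma^{(1+2\beta)/3+o(1)}$ |
| quadratic | $n\ge\gamma^\beta$, $\beta>1/4$ | $(0.2343\ldots+o(1))\sqrt\gamma$ |
| smooth, strongly convex | $n\ge6$ | $\Theta(\gamma)$ |

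Section 2 deals with general convex functions, and the remaining sections with quadratics. Section 3 recalls Akaike's recurrence and derives the inequalities that govern a run. Upper bounds are proved in Section 4 and lower bounds in Section 5. They are collected in Theorem 5.5. Section 6 draws consequences for stopping tests.

**Notation.** The norm is Euclidean, $\Delta u_k=u_{k+1}-u_k$, and $C$ is a positive constant that may change from line to line. The Laplace limit is $\ell=\max_{t>0}t/\cosh t$.

## 2. Runs for general convex functions

Let $\mathcal F_\gamma$ be the class of functions that are $m$-strongly convex and have an $M$-Lipschitz gradient, for some $m,M$ with $M/m\le\gamma$.

**Theorem 2.1.** *Every run for a function in $\mathcal F_\gamma$ has length at most γ. For large γ, some function of six variables in $\mathcal F_\gamma$ has a strict run of length $\lfloor\gamma/9600\rfloor$.*

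**Proof:** Each step of a run reduces $f$ by at least $\|g^{(0)}\|^2/(2M)$, while $f(x^{(0)})-\min f\le\|g^{(0)}\|^2/(2m)$. This gives the first claim.

For the second, let $h=240/\gamma$, $q=e^h$, $\beta=0.9$ and $0\le k\le1/(40h)$. Let $w_j$ be the 3-periodic sequence $4,1,-1,\ldots$, and put $e_j=w_j-qw_{j+1}$. Summing over one period gives $\sum e_je_{j+1}=-19+O(h)$ and $\sum e_j^2=38+O(h)$. Choose $b>0$ with $b^2\sum e_je_{j+1}=-\beta^2$, and prescribe
$$g^{(k)}=\Big(q^{-k}+\beta q^k,\ (-q)^{-k},\ (-1)^k\sqrt{\beta(q+q^{-1})},\ bq^ke_k,\ bq^ke_{k+1},\ bq^ke_{k+2}\Big).$$
Direct multiplication shows that $g^{(k)}\perp g^{(k+1)}$, and that
$$\|g^{(k)}\|^2=2q^{-2k}+Bq^{2k}+\text{const},\qquad B=3\beta^2+O(h)>2.$$
This sequence is strictly increasing.

Define $x^{(k+1)}=x^{(k)}-g^{(k)}$, starting so that the last three coordinates are $bq^k(w_k,w_{k+1},w_{k+2})$. For each $i$, join the points $(x_i^{(k)},g_i^{(k)})$ in order of abscissa, and extend the end segments to obtain a piecewise linear function $f_i'$.

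- For $i=1$, the slopes are $h(1-\beta q^{2k})/(1+\beta q^{2k})+O(h^2)$, which lie in $[h/40,h]$.
- For $i=2$ and $i=3$, the slopes are $1+q^{-1}$ and $2$.
- For $i\ge4$, the points lie on three disjoint segments. Up to $O(h)$, these are $b(-1,-5)$, $b(1,2)$ and $b(4,3)$ multiplied by $[1,e^{1/40}]$. Each lies on a ray from the origin, and all slopes are in $[1/4,6]$.

Thus $f(x)=\sum f_i(x_i)$ belongs to $\mathcal F_\gamma$. Since consecutive gradients are orthogonal, the exact step length is $\theta_k=1$. □

A piecewise quadratic function with a cycle of period three was used, for a different purpose, in [6].

## 3. Akaike's recurrence and some consequences

From now on $f$ is quadratic, with Hessian $Q=\mathrm{diag}(\lambda_1,\ldots,\lambda_n)$. In Sections 3 and 4 we scale $f$ so that the eigenvalues lie in $[1,\gamma]$.

Following Akaike [1], we regard $p_i^{(k)}=(g_i^{(k)})^2/\|g^{(k)}\|^2$ as a probability distribution on the eigenvalues. We write $E_k$ for its expectation, $\mu_k$ for its mean and $\sigma_k$ for its standard deviation, and put $y_k(\lambda)=(\lambda-\mu_k)/\sigma_k$. Since $\theta_k=1/\mu_k$,
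$$g_i^{(k+1)}=\Big(1-\frac{\lambda_i}{\mu_k}\Big)g_i^{(k)},\qquad \frac{\|g^{(k+1)}\|}{\|g^{(k)}\|}=\frac{\sigma_k}{\mu_k},\qquad p_i^{(k+1)}=y_k(\lambda_i)^2\,p_i^{(k)}. \tag{3.1}$$

The sequence $\sigma_k$ is nondecreasing [1, 8]. Indeed, the normalized gradients $u_k$ and $u_{k+1}$ are orthogonal, so $\sigma_k=|u_k^T(Q-\mu_{k+1}I)u_{k+1}|\le\sigma_{k+1}$.

During a run (1.1) we have
$$\mu_k\le\sigma_k\le\gamma/2\quad\text{and}\quad y_k(\lambda_i)>-1\qquad(k<N). \tag{3.2}$$
Our analysis rests on the quantity
$$d_k=1-E_k|y_k|=\tfrac12E_k(1-|y_k|)^2=\tfrac12\sum_i\Big(\sqrt{p_i^{(k+1)}}-\sqrt{p_i^{(k)}}\Big)^2, \tag{3.3}$$
which is the squared Hellinger distance between consecutive distributions. We also put $S_{jk}=\sum_{l=j+1}^k1/\mu_l$. Part (ii) of the next lemma forces $d_k$ to grow during a run, while parts (i) and (iii) limit that growth.

**Lemma 3.1.** *For a run of length $N$ and $0\le j\le k<N$, the following hold.*

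*(i) $\mu_{k+1}/\mu_k\ge1+s_k\ge1+2d_k$, where $s_k=E_k[(1+y_k)(1-y_k)^2]$.*

*(ii) $d_k\ge1-e^{-2S_{jk}}-2E_k\big[|y_k|\,\mathbf 1_{\{\mu_j\le\lambda<\mu_k\}}\big]$.*

*(iii) $\sum_{l<N}\sqrt{2d_l}\le2n$.*

**Proof:** (i) Since $E_ky_k=0$ and $E_ky_k^2=1$, we have $s_k=E_ky_k^3$. By (3.1), $\mu_{k+1}-\mu_k=\sigma_ks_k$. For $y>-1$ we have $(1+y)(1-y)^2\ge(1-|y|)^2$, so $s_k\ge2d_k$. Now use $\sigma_k\ge\mu_k$.

(ii) By (3.1),
$$|g_i^{(k)}g_i^{(k+1)}|=\|g^{(k)}\|\,\|g^{(k+1)}\|\;p_i^{(k)}|y_k(\lambda_i)|.$$
Let $\lambda_i<\mu_j$. From step $j$ to step $k$, the left side is multiplied by $\prod_{l=j}^{k-1}(1-\lambda_i/\mu_l)(1-\lambda_i/\mu_{l+1})$. This is at most $e^{-2S_{jk}}$, because $\lambda_i\ge1$ and $\mu_l$ is nondecreasing. The gradient norms do not decrease, so
$$p_i^{(k)}|y_k(\lambda_i)|\le e^{-2S_{jk}}\,p_i^{(j)}|y_j(\lambda_i)|.$$
Sum over these $i$, and use $2E_l[|y_l|\mathbf 1_{\{\lambda<\mu_l\}}]=1-d_l\le1$ for $l=j$ and $l=k$.

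(iii) By (3.1) and (3.2), $p_i^{(l+1)}>p_i^{(l)}$ is possible only if $\lambda_i>\mu_l+\sigma_l$, and $p_i^{(l+1)}\ge p_i^{(l)}$ whenever this holds. As $\mu_l+\sigma_l$ is nondecreasing, each sequence $(p_i^{(l)})^{1/2}$ is unimodal. Its total variation is therefore at most 2. It remains to bound the Euclidean distance in (3.3) by the $\ell_1$ distance. □

Bounding a path length coordinate by coordinate, as in (iii), is a familiar device; see [4].

## 4. Maximum length of a run

**Theorem 4.1.** *For all $n$ and γ,*
$$R(n,\gamma)\le\min\{22\sqrt\gamma,\ 35(n^2\gamma)^{1/3}\}.$$
*Moreover, for every $Y>0$, at most $31\sqrt Y$ steps of a run have $\mu_k\le Y$.*

**Proof:** Let $Y\ge1$. The indices $k<N$ with $Y/2<\mu_k\le Y$ are consecutive, say $j,\ldots,j+K-1$. Let $k=j+i$ be one of them. For $\mu_j\le\lambda<\mu_k$ we have $|y_k|\le1/2\le2(1-|y_k|)^2$. The last term in Lemma 3.1(ii) is therefore at most $8d_k$ in magnitude, and
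$$d_{j+i}\ge\tfrac19\big(1-e^{-2i/Y}\big)\ge\tfrac1{12}\min\{i/Y,1\}. \tag{4.1}$$

Since $\mu_{j+K-1}<2\mu_j$, Lemma 3.1(i) gives $\sum_{i\le K-2}2d_{j+i}<1$. By (4.1), fewer than $6\sqrt Y$ terms of this sum have $i\ge\sqrt Y$. Hence $K\le7\sqrt Y+2\le9\sqrt Y$.

Next let $U=(n^2Y)^{1/3}$. If $U\le Y$, then (4.1) and Lemma 3.1(iii) show that at most $2n\sqrt{6Y/U}\le5U$ indices have $i\ge U$, so $K\le7U$. If $U>Y$, then $K\le9\sqrt Y\le9U$. In all cases
$$K\le9\min\{\sqrt Y,(n^2Y)^{1/3}\}.$$
Since $1\le\mu_k\le\gamma/2$, summing over the levels $\gamma/2,\gamma/4,\ldots$ proves the first claim. Summing over $Y,Y/2,\ldots$ proves the second. □

To find the best constant, we show that $s_k\ge2d_k$ can be improved by a factor of almost 2 at nearly every step.

**Theorem 4.2.** *Uniformly in $n$, $R(n,\gamma)\le(\ell/\sqrt8+o(1))\sqrt\gamma$ as $\gamma\to\infty$.*

**Proof:** Fix $\epsilon\in(0,1/4)$ and consider a run of length $N$. Let $j<N$ be the first index with $\mu_j>\epsilon\gamma$. By Theorem 4.1, $j\le31\sqrt{\epsilon\gamma}$. If there is no such index, then $N\le31\sqrt{\epsilon\gamma}$ and (4.4) below already holds.

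*Step 1: discarding few indices.* Put $b_k=\mu_k+\sigma_k$ and $D=\lceil\epsilon^{-2}\log\gamma\rceil$. Call $k$ *regular* if $j+D\le k<N$ and $b_k-b_{k-D}\le\epsilon^2\gamma/2$. The sequence $b_k$ is nondecreasing and at most γ, so the differences $b_k-b_{k-D}$ sum to at most $D\gamma$. Hence at most $D+2D/\epsilon^2$ indices in $[j,N)$ are not regular.

*Step 2: growth of $\mu_k$.* Let $k$ be regular. Let Γ be the set of eigenvalues that satisfy $y_k(\lambda)\le1-\epsilon$ together with at least one of the conditions $\lambda\ge\epsilon\gamma$ and $y_k(\lambda)\ge-1/4$.

Take $\lambda\in\Gamma$ and $k-D\le l<k$. Then $b_k-\lambda\ge\epsilon\sigma_k\ge\epsilon^2\gamma$, so
$$y_l(\lambda)=1-(b_l-\lambda)/\sigma_l\le1-\epsilon^2.$$
If $\lambda\ge\epsilon\gamma$, then $y_l(\lambda)\ge-1+\lambda/\sigma_l\ge-1+2\epsilon$. If $y_k(\lambda)\ge-1/4$, then $y_l(\lambda)\ge-\sigma_k/(4\sigma_l)\ge-1/2$, because $\sigma_k\le\sigma_l+\epsilon^2\gamma/2\le2\sigma_l$. Thus $|y_l|\le1-\epsilon^2$ on Γ. By (3.1), the $p^{(k)}$-probability of Γ is at most $(1-\epsilon^2)^{2D}\le\gamma^{-2}$.

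All eigenvalues in $[\mu_j,\mu_k)$ belong to Γ, so Lemma 3.1(ii) gives
$$d_k\ge1-e^{-2S_{jk}}-2\gamma^{-2}.$$
Outside Γ we have $y_k>1-\epsilon$ or $-1<y_k<-1/4$. In both ranges $(1+y)(1-y)^2\ge(2-\epsilon)(1-|y|)^2$, and therefore
$$s_k\ge(2-\epsilon)(2d_k-\gamma^{-2}).$$
By Theorem 4.1, $2/\gamma\le S_{jk}\le22/(\epsilon\sqrt\gamma)$. For large γ, Lemma 3.1(i) now yields
$$\log(\mu_{k+1}/\mu_k)\ge\kappa S_{jk},\qquad\kappa=8(1-\epsilon). \tag{4.2}$$

*Step 3: integration.* Let $w_1\le\cdots\le w_K$ be the values of $\log\mu_k$ at the regular indices. We may assume $K\ge2$. By (4.2) and (3.2),
$$w_{i+1}-w_i\ge\kappa\sum_{l\le i}e^{-w_l},\qquad w_K\le\log(\gamma/2). \tag{4.3}$$
Let $w(t)=w_i$ for $t\in(i-1,i]$, and define
$$W(t)=\log\frac\gamma2-\kappa\int_t^{K-1}\!\!\int_0^ue^{-w(v)}\,dv\,du,\qquad0\le t\le K-1.$$
Summing (4.3) shows that $W\ge w$. Hence $W''=\kappa e^{-w}\ge\kappa e^{-W}$ almost everywhere. Since $W'(0)=0$ and $W'\ge0$, multiplying by $W'$ and integrating gives
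$$(W')^2\ge2\kappa\big(e^{-W(0)}-e^{-W}\big).$$
Write $e^{W}=e^{W(0)}\cosh^2\phi$ with $\phi\ge0$. The last inequality becomes $\phi'\ge\sqrt{\kappa/2}\,e^{-W(0)/2}$. If $\phi_1=\phi(K-1)$, then $e^{W(0)}\cosh^2\phi_1=\gamma/2$, so
$$K-1\le\frac{\phi_1}{\cosh\phi_1}\sqrt{\frac\gamma\kappa}\le\ell\sqrt{\frac\gamma\kappa}.$$
Altogether,
$$N\le31\sqrt{\epsilon\gamma}+O_\epsilon(\log\gamma)+\ell\sqrt{\gamma/\kappa}. \tag{4.4}$$
Let $\gamma\to\infty$, and then $\epsilon\to0$. □

## 5. Construction of long runs

The last proof suggests that $\mu_k$ should follow a $\cosh^2$ curve. We arrange this with one small eigenvalue, carrying about half of $\|g\|^2$, and a group of large eigenvalues through which the other half slowly travels. The difficulty is that the usual zigzag must stay smaller than the very small increase per step.

### 5.1. Suppressing the oscillation

Let $\rho\in(0,1]$, let $h>0$ be small, and let Ξ be a finite subset of a fixed interval $[0,C]$. The eigenvalues are $\lambda_1=m$ and $m+2(1+\rho\xi)$ for $\xi\in\Xi$. Write
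$$\|g^{(k)}\|^2=(g_1^{(k)})^2(1+c_k^2),\qquad\mu_k=m+a_k,\qquad a_k=1+\rho\alpha_k.$$
Let $\pi_k$ be the distribution $p^{(k)}$ conditioned on the large eigenvalues, viewed as a distribution on Ξ. Let $X_k$ be its mean, and put
$$V_k=\frac{\rho\,\mathrm{Var}(\pi_k)}{h(1+\rho X_k)^2}.$$
From (3.1),
$$\pi_{k+1}(\xi)\propto\pi_k(\xi)\,e^{\rho L(\xi,\alpha_k)},\qquad L(\xi,\alpha)=\frac2\rho\log\Big|1+\frac{2\rho(\xi-\alpha)}{1+\rho\alpha}\Big|, \tag{5.1}$$
and
$$a_k=\frac{2(1+\rho X_k)c_k^2}{1+c_k^2},\qquad c_k^2c_{k+1}^2=1+\rho hV_k(1+c_k^2)^2.$$
With $c_k^2=\exp(\rho hz_k)$, the last two relations read
$$\alpha_k=A(X_k,hz_k),\qquad z_k+z_{k+1}=F(V_k,hz_k)=:F_k, \tag{5.2}$$
where
$$A(X,\zeta)=X+(1+\rho X)\frac{\tanh(\rho\zeta/2)}\rho,\qquad F(V,\zeta)=\frac{\log\big(1+\rho hV(1+e^{\rho\zeta})^2\big)}{\rho h}.$$
On bounded sets, $A$, $F$ and all their derivatives are bounded uniformly in ρ and small $h$. The recurrences (5.1) and (5.2) do not involve $m$.

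Consider a sequence of data $(h,\rho,\Xi,\pi_0)$ with $h\to0$. The symbols $O$ and $o$ refer to this sequence and are uniform in $k$. Fix $\tau<T$, and let $t_k=\tau+kh$ for $0\le k\le K=\lfloor(T-\tau)/h\rfloor$.

Call $(u_k)$ *$r$-smooth* if $\Delta^iu_k=O(h^i)$ for $0\le i\le r$. A function with bounded derivatives maps $r$-smooth sequences to $r$-smooth sequences. This is seen by interpolating $r+1$ consecutive terms by a polynomial.

Let $\bar\alpha\ge0$ and $\bar V$ be functions on $[\tau,T]$ that may depend on the data but are bounded in $C^2$. Fix $\eta\in(0,1/10]$. Call a list $\alpha_0,\ldots,\alpha_{k-1}$, with $k\le K$, *admissible* if $|\alpha_j-\bar\alpha(t_j)|\le\eta$ for all $j$. Any such list determines $X_j$ and $V_j$ for $j\le k$ through (5.1).

**Assumption 1.** For every admissible list,
$$|X_k-\bar\alpha(t_k)|+|V_k-\bar V(t_k)|\le Ch\sum_{j<k}|\alpha_j-\bar\alpha(t_j)|+o(1).$$

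**Assumption 2.** For $r=1,2,3$, if an admissible list is $(r-1)$-smooth, then $(X_j)_{j\le k}$ and $(V_j)_{j\le k}$ are $r$-smooth, with constants that depend only on those of the list.

**Lemma 5.1.** *Suppose that Assumptions 1 and 2 hold, and that $(1+\rho\bar\alpha)\bar V'\ge2\omega_0$ on $[\tau,T]$. Let $m=\omega\rho h^2$, where $0<\omega<\omega_0$ are constants. Then, for all but finitely many members of the sequence, $c_0$ can be chosen so that the method produces a strict run of length $K-2$.*

**Proof:** By the intermediate value theorem there is a $z_0=O(1)$ with $F(V_0,hz_0)-2z_0=2h\bar V'(\tau)$. For this choice,
$$\Delta z_0=2h\bar V'(\tau). \tag{5.3}$$

*Step 1: a difference estimate.* Let $1\le r\le3$. Suppose that, on an initial range of indices, $(V_k)$ is $r$-smooth and $(hz_k)$ is $(r-1)$-smooth. Subtracting $h\Delta^rz_k$ from the last of $hz_k,\ldots,hz_{k+r}$ makes these terms $r$-smooth. Hence $\Delta^rF_k=O(h^r)+O(h|\Delta^rz_k|)$. Since $\Delta F_k=z_{k+2}-z_k$, the sequence $u_k=\Delta^{r-1}z_k$ satisfies
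$$|u_{k+2}-u_k|\le Ch^r+Ch(|u_k|+|u_{k+1}|).$$
There are $O(1/h)$ steps, so Gronwall's inequality gives
$$|\Delta^{r-1}z_k|\le C\big(h^{r-1}+|\Delta^{r-1}z_0|+|\Delta^{r-1}z_1|\big). \tag{5.4}$$

*Step 2: admissibility.* Suppose that $\alpha_0,\ldots,\alpha_{k-1}$ is admissible and that $|hz_j|\le1$ for $j<k$. Assumption 2 and (5.4), with $r=1$, give $z_j=O(1)$ for $j\le k$. By (5.2), $\alpha_j=X_j+O(h)$. Assumption 1 and Gronwall's inequality then give $\alpha_j-\bar\alpha(t_j)=o(1)$ for $j\le k$. These bounds do not depend on $k$, so the induction continues. For all $k\le K$ we obtain
$$z_k=O(1),\qquad\alpha_k=\bar\alpha(t_k)+o(1),\qquad V_k=\bar V(t_k)+o(1). \tag{5.5}$$

*Step 3: higher differences.* The sequences $(X_k)$, $(V_k)$ and $(hz_k)$ are now 1-smooth, and hence so are $(\alpha_k)$ and $(F_k)$. By Assumption 2, $(X_k)$ and $(V_k)$ are 2-smooth. Both $\Delta z_0$ and $\Delta z_1=\Delta F_0-\Delta z_0$ are $O(h)$, so (5.4) with $r=2$ gives $\Delta z_k=O(h)$. It follows that $(hz_k)$, $(\alpha_k)$ and $(F_k)$ are 2-smooth, and that $(V_k)$ is 3-smooth.

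The sequence $V_k-\bar V(t_k)$ is $o(1)$ and has second differences $O(h^2)$, so its first differences are $o(h)$. Since $\partial F/\partial V=4+O(h)$ along the iteration,
$$\Delta F_k=4h\bar V'(t_k)+o(h).$$
By (5.3), $\Delta^2z_0=\Delta F_0-2\Delta z_0=o(h)$. Also $\Delta^2z_1=\Delta^2F_0-\Delta^2z_0=o(h)$. Now (5.4) with $r=3$ gives $\Delta^2z_k=o(h)$, and so
$$\Delta z_k=\tfrac12(\Delta F_k-\Delta^2z_k)=2h\bar V'(t_k)+o(h)\qquad(k<K-2).$$

*Step 4: the gradient norm.* Since $g_1^{(k+1)}=g_1^{(k)}a_k/(a_k+m)$,
$$\log\frac{\|g^{(k+1)}\|^2}{\|g^{(k)}\|^2}=\log\frac{1+c_{k+1}^2}{1+c_k^2}-2\log\Big(1+\frac m{a_k}\Big)\ge\rho h^2\Big(\bar V'(t_k)-\frac{2\omega}{a_k}+o(1)\Big).$$
This is positive by (5.5) and the hypothesis on $\bar V'$. □

### 5.2. The 3-dimensional case

**Proposition 5.2.** *For large γ, some quadratic in three variables with condition number at most γ has a strict run of length at least $\gamma^{1/3}/C$.*

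**Proof:** Take $\rho=h$, $\Xi=\{0,1\}$ and $[\tau,T]=[0,1/4]$. Let $\psi_k=\log(\pi_k(1)/\pi_k(0))$, with $\psi_0=-2$. Then
$$X_k=\frac1{1+e^{-\psi_k}},\qquad V_k=\frac{X_k(1-X_k)}{(1+hX_k)^2},\qquad\Delta\psi_k=h\big(L(1,\alpha_k)-L(0,\alpha_k)\big).$$
The function $L(1,\cdot)-L(0,\cdot)$ has bounded derivatives and equals $4+O(h)$. Both assumptions therefore hold, with $\bar\alpha(t)=1/(1+e^{2-4t})$ and $\bar V=\bar\alpha(1-\bar\alpha)$. Since $\bar V'>0$ on $[0,1/4]$, Lemma 5.1 applies for a small constant ω. The eigenvalues are $\omega h^3$, $2+\omega h^3$ and $2+2h+\omega h^3$, and the run has length at least $1/(4h)-3$. □

### 5.3. Many variables

We need the following form of Laplace's method. Fix $\epsilon>0$.

**Lemma 5.3.** *Let $\Phi(s,\xi)$ be defined for $s$ in an interval and ξ in an interval $J$ of bounded length, with bounded derivatives of each order. Suppose that for each $s$ there is a point $\xi^*(s)$, at distance at least $1/C$ from the ends of $J$, such that*
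$$\Phi(s,\xi)\le\Phi(s,\xi^*)-(\xi-\xi^*)^2/C\qquad(\xi\in J).$$
*Give the points of $J\cap\nu^{1/2+\epsilon}\mathbb Z$ probabilities proportional to $e^{\Phi/\nu}$. Let $X(s)$ be the mean and $\nu U(s)$ the variance. Then, as $\nu\to0$,*
$$X=\xi^*+O(\sqrt\nu),\qquad U=|\Phi_{\xi\xi}(s,\xi^*)|^{-1}+O(\sqrt\nu),$$
*and the first three derivatives of $X$ and $U$ are bounded.*

**Proof:** By the implicit function theorem and Taylor's formula, $\xi^*$ and
$$B(s,\xi)=\frac{\Phi(s,\xi^*)-\Phi(s,\xi)}{(\xi-\xi^*)^2}\ge\frac1C$$
have bounded derivatives. Put $w=(\xi-\xi^*)/\sqrt\nu$. The first two moments of $w$ are quotients of the lattice sums $\nu^\epsilon\sum w^ie^{-Bw^2}$, for $i=0,1,2$.

Insert a fixed smooth cutoff $\chi(\xi-\xi^*)$, equal to 1 near $\xi^*$ and supported in $J$. This changes the sums and their $s$-derivatives by exponentially small amounts. The new summands $H_i$ satisfy $\int|\partial_s^p\partial_\xi^qH_i|\,d\xi=O(\nu^{(1-p-q)/2})$. By Poisson summation, for every $q\ge2$,
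$$\partial_s^p\Big(\nu^\epsilon\sum H_i-\nu^{-1/2}\int H_i\,d\xi\Big)=O(\nu^{\epsilon q-p/2}).$$
For $p\le3$ and large $q$, this is $O(\nu)$. Finally,
$$\nu^{-1/2}\int H_i\,d\xi=\int\chi(\sqrt\nu\,w)\,w^i\,e^{-B(s,\xi^*+\sqrt\nu w)w^2}\,dw.$$
This integral has bounded $s$-derivatives, and it differs by $O(\sqrt\nu)$ from $\int w^ie^{-B(s,\xi^*)w^2}dw$. □

**Proposition 5.4.** *Fix $\epsilon>0$, $0<\tau\le1/2<T$ and $0<\omega<1/4$. There is a $\nu_0>0$ such that, whenever $0<h\le\nu\le\nu_0$, some quadratic has a strict run of length at least $(T-\tau)/h-3$, with*
$$n\le C\nu^{-1/2-\epsilon}\qquad\text{and condition number at most}\qquad1+\frac{2\nu\cosh^2(T+\tau)}{\omega h^3}.$$

**Proof:** It suffices to treat an arbitrary sequence of pairs $(h,\nu)$ with $\nu\to0$. Put $\rho=h/\nu$ and
$$\bar\alpha(t)=\frac{\sinh^2(\sqrt\rho\,t)}\rho,\qquad\bar a(t)=1+\rho\bar\alpha(t)=\cosh^2(\sqrt\rho\,t),\qquad\bar V=\frac{\bar\alpha'}{4\bar a}=\frac{\tanh(\sqrt\rho\,t)}{2\sqrt\rho}.$$
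Then $\bar a\bar V'=1/2$, so we may take $\omega_0=1/4$. These functions and $L$ extend smoothly to $\rho=0$, which makes the compactness arguments below uniform in ρ.

Let $I=[\bar\alpha(\tau/2),\bar\alpha(T+\tau)]$ and $\Xi=I\cap\nu^{1/2+\epsilon}\mathbb Z$. Write $t_\xi=\bar\alpha^{-1}(\xi)$, and define
$$\Psi(t,\xi)=\int_{t_\xi}^tL(\xi,\bar\alpha(u))\,du,\qquad\pi_0(\xi)\propto e^{\Psi(\tau,\xi)/\nu}.$$
For an admissible list, (5.1) gives $\pi_k\propto e^{\Psi_k/\nu}$, where
$$\Psi_k(\xi)=\Psi(\tau,\xi)+h\sum_{j<k}L(\xi,\alpha_j).$$
We verify Assumptions 1 and 2 for a small fixed η. The proposition then follows from Lemma 5.1.

*Step 1: the peak.* Let $J(t)=\{\xi\in I:1+\rho\xi\ge\frac34\bar a(t)\}$. This interval contains all $\xi\in I$ with $\xi\ge\bar\alpha(t)-1/4$, and $J(\tau)=I$. On $J(t_k)$, the arguments of all logarithms in $\Psi(t_k,\cdot)$ and in $\Psi_k,\ldots,\Psi_{k+3}$ are at least $1/4$. These functions therefore have bounded derivatives there, and
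$$\|\Psi_k-\Psi(t_k,\cdot)\|_{C^2(J(t_k))}\le Ch+Ch\sum_{j<k}|\alpha_j-\bar\alpha(t_j)|=:e_k\le C(h+\eta).$$

The function $L(\xi,\alpha)$ has the sign of $\xi-\alpha$. Hence $\Psi(t,\xi)\le0$, with equality only at $\xi=\bar\alpha(t)$. At that point
$$\Psi_{\xi\xi}=-\frac{L_\xi(\bar\alpha,\bar\alpha)}{\bar\alpha'}=-\frac4{\bar a\bar\alpha'}.$$
By compactness, $\Psi(t,\xi)\le-(\xi-\bar\alpha(t))^2/C$ on $J(t)$. For small η and $h$, the function $\Psi_k$ therefore satisfies the hypothesis of Lemma 5.3 on $J(t_k)$, and its maximizer obeys
$$\xi_k^*=\bar\alpha(t_k)+O(e_k),\qquad\Psi_k''(\xi_k^*)=-\frac4{\bar a(t_k)\bar\alpha'(t_k)}+O(e_k). \tag{5.6}$$

*Step 2: points outside $J(t_k)$.* The function $\tilde L=\max\{L,-1\}$ is uniformly Lipschitz and has the sign of $L$. For $\xi\in I\setminus J(t_k)$ we have $\xi<\bar\alpha(t_k)-1/4$. So, for $0\le i\le3$ and small η,
$$\Psi_{k+i}(\xi)\le\int_{t_\xi}^{t_k}\tilde L(\xi,\bar\alpha(u))\,du+O(h+\eta)\le-1/C,$$
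whereas the maximum of $\Psi_{k+i}$ is $O(h+\eta)$. Discarding these points changes $X_{k+i}$ and $V_{k+i}$ by $O(e^{-1/(C\nu)})$. Such points exist only if $\bar a(T)>4/3$, in which case ρ is bounded below and $\nu\le Ch$. The change is therefore $O(h^3)$, and it affects neither assumption.

*Step 3: the assumptions.* Assumption 1 follows from Lemma 5.3 and (5.6), because $V_k=\mathrm{Var}(\pi_k)/(\nu(1+\rho X_k)^2)$.

Suppose now that the list is $(r-1)$-smooth. For $1\le i\le r$, the function
$$h^{-i}\Delta^i\Psi_k=h^{1-i}\Delta^{i-1}L(\cdot,\alpha_k)$$
is bounded on $J(t_k)$, together with each of its ξ-derivatives. Let $\Phi(s,\xi)$, for $0\le s\le rh$, be the polynomial of degree $r$ in $s$ with $\Phi(ih,\cdot)=\Psi_{k+i}$. It has bounded derivatives and is within $O(h)$ of $\Psi_k$ in $C^2$, so Lemma 5.3 applies to it. Up to $O(h^3)$, the numbers $X_{k+i}$ and $V_{k+i}$ are thus the values at $s=ih$ of functions with three bounded derivatives. This is Assumption 2. □

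### 5.4. Summary of the results

**Theorem 5.5.** *Fix $\epsilon>0$.*

*(i) There is a constant $C_\epsilon$ such that, for all $n\ge3$ and $\gamma\ge3+2\sqrt2$,*
$$C_\epsilon^{-1}\min\{\sqrt\gamma,\ (n^{2-\epsilon}\gamma)^{1/3}\}\le R(n,\gamma)\le\min\{22\sqrt\gamma,\ 35(n^2\gamma)^{1/3}\}.$$

*(ii) If $\gamma\to\infty$ with $n\ge\gamma^{1/4+\epsilon}$, then*
$$\frac{R(n,\gamma)}{\sqrt\gamma}\to\frac\ell{\sqrt8}=0.2343\ldots$$

**Proof:** The upper bounds are Theorems 4.1 and 4.2.

For the lower bound in (i), fix τ, $T$ and ω. Proposition 5.4 gives runs of length at least $1/(Ch)$, in dimension at most $C\nu^{-1/2-\epsilon}$, with condition number at most $C\nu/h^3$. With this $C$, put
$$\nu=\max\{(C/n)^{2/(1+2\epsilon)},\ (C/\gamma)^{1/2}\},\qquad h=(C\nu/\gamma)^{1/3}\le\nu.$$
If $\nu\le\nu_0$, we obtain the claimed bound with $4\epsilon$ in place of ε, which suffices since ε is arbitrary. If $\nu>\nu_0$, then $n$ or γ is bounded, and the claim follows from Proposition 5.2 and $R(n,\gamma)\ge1$.

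For (ii), take $\nu=h$, with $h$ determined by $\gamma=1+2\cosh^2(T+\tau)/(\omega h^2)$. The dimension needed is $O(\gamma^{1/4+\epsilon/2})$, so
$$\liminf\frac{R(n,\gamma)}{\sqrt\gamma}\ge\sqrt{\frac\omega2}\;\frac{T-\tau}{\cosh(T+\tau)}.$$
Let $\tau\to0$ and $\omega\to1/4$, and take $T=1.1996\ldots$, the maximizer of $t/\cosh t$. □

The exponent $1/4$ in (ii) cannot be lowered, since (i) gives $R=o(\sqrt\gamma)$ when $n=o(\gamma^{1/4})$. We have not determined whether the loss $n^\epsilon$ in (i) can be removed, or the best constant in a fixed dimension. The runs we constructed are strict, so they persist on open sets of starting points. We do not claim that they are typical.

## 6. Consequences for stopping tests

Consider a test that declares stagnation after $N$ consecutive steps in which a nonzero gradient norm fails to decrease. On a quadratic, in exact arithmetic, it cannot fire if $N>22\sqrt\gamma$. For large γ and $n$, it can fire if $N\le0.23\sqrt\gamma$. Conversely, a run of length $N$ on a quadratic certifies that
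$$\gamma\ge(8/\ell^2-o(1))N^2,\qquad8/\ell^2=18.21\ldots,$$
however small the individual increases are.

A shift of the spectrum turns the bound on runs into a guaranteed amount of decrease.

**Corollary 6.1.** *Let $f$ be a strongly convex quadratic with condition number γ, and suppose that the method does not terminate. Among any $N>22\sqrt\gamma$ consecutive steps there is one with*
$$\frac{\|g^{(k+1)}\|}{\|g^{(k)}\|}\le\frac{\gamma-1}{\gamma+1}+\frac{968}{N^2}.$$

**Proof:** Scale the spectrum to $[1,\gamma]$, and take $484\gamma/N^2<\epsilon<1$. Suppose that $\sigma_k/\mu_k\ge(\gamma-1+2\epsilon)/(\gamma+1)$ at all $N$ steps. Since $\sigma_k\le(\gamma-1)/2$, we have $\mu_k\le(\gamma+1)/2$, and hence $\sigma_k\ge\mu_k-(1-\epsilon)$.

Replacing $Q$ by $Q-(1-\epsilon)I$, with the same initial gradient, preserves $p^{(k)}$ and $\sigma_k$ and lowers $\mu_k$ by $1-\epsilon$. The new problem thus has a run of length $N$, and its condition number is at most $\gamma/\epsilon$. Theorem 4.1 gives $N\le22\sqrt{\gamma/\epsilon}<N$, a contradiction. Now let $\epsilon\downarrow484\gamma/N^2$. □

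By Theorem 2.1, these guarantees fail for general smooth strongly convex functions. There, the waiting time for a single decrease of the gradient norm can be proportional to γ.
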